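# From Variables to Constraints: Sharp Bounds for Perturbation Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation crossover turns an interior point of a linear program into a vertex by adding a random vector to the objective and solving again. Ge, Wang, Xiong and Ye proved that the vertex is no worse than the starting point if that point is exactly central and the perturbation lies in a ball of relative radius about $1/n$, where $n$ is the number of variables. We show that exponential and uniform perturbations need neither centrality nor any dependence on $n$. With $m$ equality constraints, the probability of obtaining a worse vertex is at most an explicit tail probability of the Gamma distribution with shape $m$. This permits perturbations that are larger by a factor of order at least $n^{3/2}/m$. The bound equals the worst-case failure probability, even among central points, and no perturbation with i.i.d. entries and the same density bound does better. Gaussian perturbations admit no bound free of $n$. The proof rests on an identity: the weighted infeasibility of the perturbed dual solution is exactly Gamma distributed, whatever the data. We also find the optimal constant in the original deterministic theorem and prove a dimension-free guarantee for general conic programs.

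**Keywords:** linear programming; crossover; random perturbation; interior-point method; conic programming

## 1. Introduction

Many uses of a linear program (LP) call for a *basic feasible solution* (BFS), that is, a vertex of the feasible set. A vertex is sparse, it can warm start the simplex method, and in network problems with integral data it is integral. Interior-point and first-order methods generally stop at points that are not vertices. The step that recovers a vertex from such a point is called *crossover*.

### 1.1. Challenges for Current Perturbation Guarantees

**Perturbation in crossover.** Classical crossover moves variables to their bounds one at a time (Megiddo 1991, Bixby and Saltzman 1994, Andersen and Ye 1996). Liu and Lu (2024) follow this framework with directions derived from a first-order method. Mehrotra (1991) took another route, perturbing the objective at random so that the optimal solution becomes unique. Ge et al. (2025) developed this idea into a practical method and gave it an a priori guarantee. Their main theorem says that a small enough perturbation, measured in the local norm of a central point, yields a solution that is no worse than that point. To our knowledge, this remains the strongest guarantee of its kind.

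**Limits of the known guarantee.** The theorem requires a point exactly on the central path, which solvers do not return. Its radius also shrinks with the number of variables. This matters because the perturbation is what separates one vertex from its competitors. Beier and Vöcking (2006) and Friedlander (2026) quantify this separation for 0/1 problems, with guarantees proportional to the noise level. Indeed, Ge et al. found it effective in their experiments to exceed their proven radius by a factor of about 100. We determine how large the perturbation may be.

### 1.2. Linear Programs with Random Costs

The closest result to our main tool is the inequality of Dyer, Frieze and McDiarmid (1986). For an LP with $m$ equality constraints and independent standard exponential costs, it bounds the expected optimal value by the sum of the $m$ largest entries of any feasible point. Their proof, which builds on Karp's (1987) analysis of random assignment, conditions on the optimal basis and uses lack of memory. We use the same conditioning.

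Combined with one extra constraint and Markov's inequality, their result already leads to our scale up to a factor depending on the failure probability. We have not seen this connection made. Our argument allows an arbitrary deterministic part in the cost and gives an exact distribution, which is what makes the crossover bound sharp.

Exact Gamma laws of a similar flavor are known for Poisson processes (Møller and Zuyev 1996), and Mordant (2026) uses the exact density of an optimal dual solution of the assignment problem. Our conic extension uses the argument by which Kalai and Vempala (2006) bound the suboptimality of a Boltzmann sample.

### 1.3. Our Contributions

We consider the problem
$$\min_x\ c^\top x\quad \text{s.t.}\quad Ax=b,\ x\ge 0, \tag{1}$$
where $A\in\mathbb R^{m\times n}$ has rank $m$, $1\le m<n$, and an optimal solution exists. The perturbed problem is
$$\min_x\ (c+p)^\top x\quad \text{s.t.}\quad Ax=b,\ x\ge 0. \tag{2}$$
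An *interior point* is a feasible point $\bar x>0$. Put $X=\operatorname{diag}(\bar x)$ and $L=\operatorname{Null}(A)$, and let $g$ be the orthogonal projection of $Xc$ onto $X^{-1}L$. We assume $g\ne0$, since otherwise every feasible point is optimal.

Theorem 1 of Ge et al. (2025) states that an optimal solution $\hat x$ of (2) satisfies $c^\top\hat x\le c^\top\bar x$ if $\bar x$ is central and
$$\|Xp\|<\frac{\|g\|}{n+2\sqrt n+1}. \tag{3}$$
Under (3), the root mean square of the entries of $Xp$ is below $\|g\|/n^{3/2}$. Our bounds use the same vector $g$, through the quantity
$$\kappa:=\frac{\|g\|^2}{\max_j g_j-\min_j g_j}\ \ge\ \frac{\|g\|}{\sqrt2}, \tag{4}$$
with $\kappa=\infty$ if $g$ is constant.

- **A guarantee free of $n$ and of centrality (Theorem 1).** At any interior point, let the entries of $Xp$ be independent exponential variables of mean $\sigma$. Then
$$\mathbb P(c^\top\hat x>c^\top\bar x)\le e^{-\kappa/\sigma}\sum_{i=0}^{m-1}\frac{(\kappa/\sigma)^i}{i!}.$$
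Every entry may therefore have size of order $\kappa/m$. At a fixed confidence level, this exceeds what (3) allows by a factor of order at least $n^{3/2}/m$. That ratio is always above $\sqrt n$, and it is of order $n$ for square optimal transport problems.

- **Exact optimality (Theorem 2).** For every $m$ and every value of $\kappa/\sigma$, the bound is the supremum of the failure probability, already over central points. Exponential and uniform perturbations are optimal among all i.i.d. perturbations with the same density bound.

- **The optimal deterministic constant (Theorem 3).** The denominator in (3) can be replaced by $\sqrt{n(n-1)}$ and, for $n\ge3$, by nothing smaller. Thus a guarantee for a whole ball of perturbations cannot improve on the order of (3).

- **General cones (Theorem 4).** A similar Gamma bound, of shape $m+1$, holds for conic programs. It involves neither the dimension nor a barrier parameter.

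These results concern the quality of the solution of (2). We report no experiments and make no claim about running times.

### 1.4. Outline

Section 2 collects background. Section 3 proves the main guarantee, and Section 4 proves that it is optimal. Section 5 treats worst-case perturbations, and Section 6 treats conic problems.

### 1.5. Notation

We write $e$ for the all-one vector, $e_j$ for the $j$-th unit vector, $\|\cdot\|$ for the Euclidean norm, and $t^+=\max\{t,0\}$. The orthogonal projection onto a subspace $M$ is $P_M$. The $j$-th column of $A$ is $A_{\cdot j}$. A *basis* is a set $B$ of $m$ indices for which the submatrix $A_B$ is nonsingular. The feasible set of (1) is $\mathcal F$, and the optimal value of (2) is $\operatorname{val}(p)$.

## 2. Preliminaries

**Perturbed problem.** If $p\ge0$, then (2) is bounded below and so has an optimal solution $\hat x$. Moreover, $c^\top\hat x\le\operatorname{val}(p)$, and $\operatorname{val}(p)$ is nondecreasing in each entry of $p$. We use the following standard fact.

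**Lemma 1** (Ge et al. 2025, Lemma 1). *For fixed $A,b,c$, problem (2) has at most one optimal solution for Lebesgue-almost every $p$.*

A unique optimal solution is a BFS.

**Central path.** An interior point $\bar x$ is *central*, with parameter $\mu>0$, if the vector $s=\mu X^{-1}e$ satisfies $c-s\in L^\perp$. When the primal and dual problems are strictly feasible, the central pair $(\bar x,s)$ converges as $\mu\to0$ to a strictly complementary optimal pair $(x^\star,s^\star)$; see Ye (1997). The supports $\mathcal P^\star$ of $x^\star$ and $\mathcal D^\star$ of $s^\star$ partition the indices.

**Affine-scaling step.** We compare $\hat x$ with the point reached by following Dikin's (1967) direction to the boundary.

**Lemma 2.** *Let $\bar x$ be an interior point and let $\gamma=\max_jg_j$. Then $\gamma>0$, the point $z=\bar x-Xg/\gamma$ is feasible, and*
$$c^\top z=c^\top\bar x-\frac{\|g\|^2}{\gamma},\qquad \|X^{-1}z\|_\infty=\frac{\max_jg_j-\min_jg_j}{\gamma}.$$
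*Consequently, $c^\top z+t\|X^{-1}z\|_\infty\le c^\top\bar x$ for every finite $t\le\kappa$.*

*Proof.* We have $Xg\in L$ and $c^\top Xg=\|g\|^2>0$. If $g\le0$, then $-Xg$ is a feasible ray of negative cost, which is impossible. Hence $\gamma>0$. The remaining claims follow from $X^{-1}z=e-g/\gamma\ge0$ and (4). $\square$

**Gamma distribution.** Let $\Gamma_m$ denote a sum of $m$ independent standard exponential variables. Its Laplace transform is $\mathbb E e^{-u\Gamma_m}=(1+u)^{-m}$, and its tail is
$$Q_m(t):=\mathbb P(\Gamma_m>t)=e^{-t}\sum_{i=0}^{m-1}\frac{t^i}{i!},\qquad Q_m(\infty):=0.$$
Since $2\Gamma_m$ is chi-squared with $2m$ degrees of freedom, Lemma 1 of Laurent and Massart (2000) gives
$$Q_m\big(m+\sqrt{2m\ell}+\ell\big)\le e^{-\ell}\qquad(\ell>0). \tag{5}$$

## 3. Exponential Perturbation Crossover Method

We begin with an elementary observation: centrality is unnecessary when the perturbation is nonnegative.

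**Proposition 1.** *Let $\bar x$ be an interior point. If $p\ge0$ and $\|Xp\|_1\le\kappa$, then every optimal solution $\hat x$ of (2) satisfies $c^\top\hat x\le c^\top\bar x$.*

*Proof.* With $z$ from Lemma 2,
$$c^\top\hat x\le\operatorname{val}(p)\le(c+p)^\top z\le c^\top z+\|Xp\|_1\|X^{-1}z\|_\infty\le c^\top\bar x.\qquad\square$$

The perturbation in the experiments of Ge et al. is nonnegative and satisfies $\|Xp\|\le100\|g\|/n$. By (4), it meets the condition of Proposition 1 whenever $n\ge20{,}000$.

If the entries of $Xp$ are independent exponential variables of mean $\sigma$, then $\|Xp\|_1$ is distributed as $\sigma\Gamma_n$. Proposition 1 then bounds the failure probability by $Q_n(\kappa/\sigma)$. Our main theorem replaces $n$ by $m$.

### 3.1. Large Perturbations Based on Arbitrary Interior Points

Call a random vector $\xi\in\mathbb R^n$ *admissible* if its entries are independent and nonnegative, have densities, and satisfy $\mathbb P(\xi_j>t)\le e^{-t}$ for $t\ge0$. Standard exponential entries are admissible, and so are entries uniform on $[0,1]$.

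**Theorem 1.** *Let $\bar x$ be any interior point of (1), let $\xi$ be admissible, and let $p=\sigma X^{-1}\xi$ with $\sigma>0$. Almost surely, (2) has a unique optimal solution $\hat x$, which is a BFS, and*
$$\mathbb P\big(c^\top\hat x>c^\top\bar x\big)\le Q_m(\kappa/\sigma). \tag{6}$$
*In particular, for $\delta\in(0,1)$, we have $c^\top\hat x\le c^\top\bar x$ with probability at least $1-\delta$ whenever*
$$\sigma\le\frac{\kappa}{m+\sqrt{2m\ln(1/\delta)}+\ln(1/\delta)}. \tag{7}$$
*More generally, for every $t>0$, with probability at least $1-Q_m(t)$,*
$$c^\top\hat x\le c^\top z+\sigma t\,\|X^{-1}z\|_\infty\quad\text{for all }z\in\mathcal F. \tag{8}$$
*The last statement holds for every vector $\bar x>0$, feasible or not.*

The theorem assumes neither nondegeneracy nor a bounded feasible set. It applies to any problem over an affine subspace intersected with $\mathbb R^n_+$, with $m$ the codimension of the subspace. For the dual of (1), written in its slack variables, this codimension is $n-m$.

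Taking $z=x^\star$ optimal in (8) bounds the optimality gap of $\hat x$ by $\sigma t\max_j x_j^\star/\bar x_j$. This form also covers positive but infeasible iterates, such as those of homogeneous self-dual methods or the Sinkhorn algorithm.

Before proving Theorem 1, we establish the identity behind it. An optimal dual solution of (2) may violate the original dual constraints $A^\top y\le c$. The next lemma shows that the law of its total weighted violation does not depend on $A$, $b$, $c$ or $n$.

**Lemma 3.** *Let $\bar x>0$, let $\xi_1,\dots,\xi_n$ be independent standard exponential variables, and let $p=\sigma X^{-1}\xi$. One can select, almost surely, an optimal basis $B$ of (2), with dual solution $\hat y$, such that the numbers*
$$v_j:=\frac{\bar x_j}{\sigma}\,\big(A_{\cdot j}^\top\hat y-c_j\big)^+$$
*have the following properties.*

*(a) Conditionally on $B$ and $\xi_B$, the variables $\zeta_j:=\xi_j-v_j$, $j\notin B$, are independent standard exponential variables.*

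*(b) The sum $V:=\sum_{j=1}^n v_j$ has exactly the distribution of $\Gamma_m$.*

*Proof.* First, we fix a rule for selecting $B$ that works under degeneracy. The set $\{Ax:x>0\}$ is open and has $b$ in its closure. Choose a deterministic vector $b'$ in this set such that, for every basis $B$,

- $A_B^{-1}b'$ has no zero entry, and
- $A_B^{-1}b'$ has a negative entry whenever $A_B^{-1}b$ has one.

The first condition excludes finitely many hyperplanes, and the second holds for all $b'$ near $b$. Let $\mathcal B$ be the family of bases with $A_B^{-1}b'>0$. Every member of $\mathcal B$ is primal feasible for $b$.

The dual of (1) is feasible and $p\ge0$. Hence the LP with data $(A,b',c+p)$ is primal and dual feasible, and some member of $\mathcal B$ is dual feasible for the cost $c+p$. Distinct members of $\mathcal B$ give distinct vertices of this LP. By Lemma 1, almost surely exactly one member is dual feasible, and we select it. It is an optimal basis of (2), because dual feasibility does not depend on the right-hand side.

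Second, we describe the event that a fixed $B\in\mathcal B$ is selected. Put
$$y^B=A_B^{-\top}(c+p)_B,\qquad v_j^B=\frac{\bar x_j}{\sigma}\big(A_{\cdot j}^\top y^B-c_j\big)^+.$$
These quantities depend only on $\xi_B$, and $v_j^B=\xi_j$ for $j\in B$. Since $\xi_j\ge0$, the dual constraint $A_{\cdot j}^\top y^B\le c_j+p_j$ is equivalent to $\xi_j\ge v_j^B$. Up to a null set, $B$ is therefore selected exactly on the event
$$\{\xi_j\ge v_j^B\ \text{ for all }j\notin B\}.$$
Given $\xi_B$, this event places a separate nonnegative lower bound on each of the remaining independent exponential variables. By lack of memory, their excesses over these bounds are again independent and standard exponential. This proves (a).

Finally, we sum over all coordinates:
$$\sum_{j=1}^n\xi_j=V+\sum_{j\notin B}\zeta_j.$$
The variable $V$ is a function of $(B,\xi_B)$. By (a), the last sum has the law of $\Gamma_{n-m}$ conditionally on $(B,\xi_B)$, so it is independent of $V$. The left side has the law of $\Gamma_n$. Taking Laplace transforms gives
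$$(1+u)^{-n}=\mathbb E\big[e^{-uV}\big]\,(1+u)^{-(n-m)}\qquad(u\ge0).$$
Hence $\mathbb E e^{-uV}=(1+u)^{-m}$, which proves (b). $\square$

*Proof of Theorem 1.* An optimal solution exists because $p\ge0$. It is almost surely unique by Lemma 1, because $p$ has a density.

Suppose first that the entries of $\xi$ are standard exponential. For every $z\in\mathcal F$, strong duality gives
$$
\begin{aligned}
\operatorname{val}(p)=b^\top\hat y&=c^\top z+\sum_j z_j\big(A_{\cdot j}^\top\hat y-c_j\big)\\
&\le c^\top z+\sigma\sum_j\frac{z_j}{\bar x_j}\,v_j\ \le\ c^\top z+\sigma V\|X^{-1}z\|_\infty.
\end{aligned}\tag{9}
$$
Since $c^\top\hat x\le\operatorname{val}(p)$, statement (8) holds on the event $V\le t$. By Lemma 3, this event has probability $1-Q_m(t)$.

For a general admissible $\xi$, the quantile coupling provides a vector $\xi'\ge\xi$ with independent standard exponential entries. Then $c^\top\hat x\le\operatorname{val}(p)\le\operatorname{val}(\sigma X^{-1}\xi')$, and we apply (9) to $\xi'$. Feasibility of $\bar x$ has not been used so far.

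Now let $\bar x$ be feasible. Apply (8) to the point $z$ of Lemma 2 with $t=\kappa/\sigma$, or let $t\to\infty$ if $\kappa=\infty$. This proves (6). The claim under (7) then follows from (5). $\square$

The same lemma shows that a larger perturbation gives a larger guaranteed margin in the reduced costs.

**Corollary 1.** *In the setting of Lemma 3, let $\hat s=c+p-A^\top\hat y$. With probability at least $1-\delta$,*
$$\bar x_j\hat s_j\ge\frac{\sigma\delta}{n-m}\qquad\text{for all }j\notin B.$$

*Proof.* We have $\bar x_j\hat s_j\ge\sigma(\xi_j-v_j)=\sigma\zeta_j$. By Lemma 3(a), $\min_{j\notin B}\zeta_j$ is exponential with rate $n-m$. The claim therefore holds with probability at least $e^{-\delta}\ge1-\delta$. $\square$

### 3.2. Size of the Perturbation along the Central Path

Inequality (4) can be very conservative. Near the end of the central path, $\kappa$ is asymptotically the true optimality gap.

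**Proposition 2.** *Suppose that (1) and its dual are strictly feasible and that $\mathcal P^\star$ and $\mathcal D^\star$ are nonempty. Let $\bar x$ be the central point with parameter $\mu$, and let $\Delta=c^\top\bar x-c^\top x^\star$. As $\mu\to0$,*
$$\kappa/\Delta\to1,\qquad \|g\|/\Delta\to|\mathcal D^\star|^{-1/2}.$$

*Proof.* Let $\chi$ be the indicator vector of $\mathcal D^\star$. Put $u=Xs^\star/\mu$ and $w=e-X^{-1}x^\star$. Since $u_j=s_j^\star/s_j$, both $u$ and $w$ tend to $\chi$. Also $c-s^\star\in L^\perp$ and $w\in X^{-1}L$. Hence
$$g/\mu=P_{X^{-1}L}\,u=w+P_{X^{-1}L}(u-w)\to\chi.$$
It follows that $\kappa/\mu\to|\mathcal D^\star|$ and $\|g\|/\mu\to|\mathcal D^\star|^{1/2}$. Finally, $\Delta=\bar x^\top s^\star=\mu\, e^\top u$, so $\Delta/\mu\to|\mathcal D^\star|$. $\square$

In this regime, (7) allows entries of order $\Delta/m$. Condition (3) allows a root mean square of order $\Delta/(n^{3/2}|\mathcal D^\star|^{1/2})$.

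At a central point, the mean of our perturbation only rescales the objective, so it is reasonable to discount it in this comparison. Modulo $L^\perp$,
$$c+\sigma X^{-1}\xi\equiv\Big(1+\frac\sigma\mu\Big)\Big(c+\sigma'X^{-1}(\xi-e)\Big),\qquad \sigma'=\frac{\sigma\mu}{\sigma+\mu}\ge\frac12\min\{\sigma,\mu\}.$$
For exponential $\xi$, the bound (6) therefore also covers the mean-zero perturbation $\sigma'X^{-1}(\xi-e)$. Since $\|g\|\le\mu\sqrt n$ at a central point, the gain over (3) is still of order at least $\min\{n,\ n^{3/2}/m\}$.

### 3.3. The Crossover Procedure

Theorem 1 leads to the following procedure.

1. Compute $g$ and $\kappa$, and choose $\sigma$ satisfying (7). This takes the same linear system as evaluating (3).
2. Draw independent standard exponential variables $\xi_j$, and solve (2) with $p_j=\sigma\xi_j/\bar x_j$.
3. Return $\hat x$ if $c^\top\hat x\le c^\top\bar x$. Otherwise repeat Step 2.

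Almost surely, the output is a BFS that is no worse than $\bar x$. The expected number of solves is at most $1/(1-\delta)$.

## 4. Optimality of Exponential Perturbation

Let $\nu$ be a distribution on $\mathbb R$ with a density, and let $\tau>0$. Consider the perturbation $p=(\kappa/\tau)X^{-1}\xi$, where the entries of $\xi$ are i.i.d. with law $\nu$. Define
$$\Phi_\nu(m,n,\tau):=\sup\ \mathbb P\big(c^\top\hat x>c^\top\bar x\big).$$
The supremum is over all instances of (1) of size $m\times n$ with bounded feasible set, and over their *central* points with $g\ne0$. For these instances, $\kappa$ is finite and $\hat x$ is almost surely unique.

To compare different laws we must fix their scale. We do so by bounding the density, which is the usual normalization in isolation results such as that of Beier and Vöcking (2006).

**Theorem 2.** *Let $m\ge1$ and $\tau>0$.*

*(a) If the density of $\nu$ is at most $1$, then $\sup_n\Phi_\nu(m,n,\tau)\ge Q_m(\tau)$. For the standard exponential law and the uniform law on $[0,1]$,*
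$$\sup_n\Phi_\nu(m,n,\tau)=Q_m(\tau).$$

*(b) If the support of $\nu$ is unbounded below, then $\sup_n\Phi_\nu(m,n,\tau)=1$.*

*(c) Let $\nu$ be standard exponential and fix $\varepsilon\in(0,1)$. As $m\to\infty$ and $n-m\to\infty$,*
$$\Phi_\nu\big(m,n,(1+\varepsilon)m\big)\to0,\qquad \Phi_\nu\big(m,n,(1-\varepsilon)m\big)\to1.$$

Part (a) shows that (6) cannot be improved as a function of $m$ and $\kappa/\sigma$. Part (b) excludes any guarantee free of $n$ for Gaussian or Laplace perturbations. Part (c) identifies $\sigma=\kappa/m$ as a sharp threshold, including the constant, even when $n$ is only slightly larger than $m$.

All three parts follow from one family of instances.

**Lemma 4.** *Let $k,K\ge1$ be integers and let $n=mk+K+1$. Partition the indices into a singleton $\{0\}$, sets $T_1,\dots,T_m$ of size $k$, and a set $U$ of size $K$. Then*
$$\Phi_\nu(m,n,\tau)\ge\mathbb P\Big(k\sum_{i=1}^m\big(\min_{j\in T_i}\xi_j-\min_{j\in U}\xi_j\big)>\tau\Big). \tag{10}$$

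*Proof.* First, we construct the instance. For small $r>0$, let $h=r/(mk)$, and let $\eta$ be the smaller root of
$$K\eta(1-\eta)=r(r+h).$$
Then $\eta=O(r^2)$ as $r\to0$, so we may assume $0<\eta<r<1$. Define
$$c_0=r,\qquad c_j=-h\ \ (j\in T_1\cup\dots\cup T_m),\qquad c_j=\eta\ \ (j\in U).$$
We have $e^\top c=K\eta$ and $\|c\|^2=r(r+h)+K\eta^2=K\eta$. Thus $(e-c)^\top c=0$. With $W=(e-c)^\top e=n-K\eta$, the constraints are
$$\sum_{j\in T_i}(1-c_j)x_j+\frac1m\sum_{j\in U\cup\{0\}}(1-c_j)x_j=\frac Wm,\qquad i=1,\dots,m.$$

The rows of $A$ are linearly independent and sum to the positive vector $e-c$, so the feasible set is bounded. By symmetry among the rows, $Ae=b$ and $Ac=0$. Since $c-e\in L^\perp$, the point $\bar x=e$ is central with $\mu=1$. Moreover, $g=c$, and
$$\kappa=\frac{K\eta}{r+h}=\frac r{1-\eta}.$$

Second, we give a condition for failure. Substitute $\tilde x_j=(1-c_j)x_j$, whose perturbed unit cost is $\pi_j=(c_j+p_j)/(1-c_j)$. If the indices in $U\cup\{0\}$ carry total mass $\omega\in[0,W]$, then each $T_i$ carries $(W-\omega)/m$. The least perturbed cost for this $\omega$ is
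$$\omega\min_{j\in U\cup\{0\}}\pi_j+\frac{W-\omega}{m}\sum_{i=1}^m\min_{j\in T_i}\pi_j.$$
Suppose that
$$\min_{j\in U}\pi_j<\frac1m\sum_{i=1}^m\min_{j\in T_i}\pi_j. \tag{11}$$
Then every optimal solution has $\omega=W$. Using $r>\eta$ and $n>K$, we obtain
$$c^\top\hat x\ge\frac{\eta}{1-\eta}\,W=\frac{\eta(n-K\eta)}{1-\eta}>K\eta=c^\top\bar x.$$

Finally, take $p=\sigma\xi$ with $\sigma=\kappa/\tau$, and let $r\to0$ for fixed $\xi$. Then $\pi_j/\sigma\to\xi_j$ on $U$, and $\pi_j/\sigma\to\xi_j-\tau/(mk)$ on each $T_i$. On the event in (10), condition (11) therefore holds for all small enough $r$. Fatou's lemma gives (10). $\square$

*Proof of Theorem 2.* Let $a\ge-\infty$ be the infimum of the support of $\nu$. As $K\to\infty$, the variable $\min_{j\in U}\xi_j$ decreases to $a$ almost surely. If $a=-\infty$, the right side of (10) tends to $1$. This proves (b), and also the inequality in (a) for such laws.

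If $a$ is finite, the same limit gives, for every $k$,
$$\sup_n\Phi_\nu(m,n,\tau)\ge\mathbb P\Big(\sum_{i=1}^mY_i>\tau\Big),\qquad Y_i:=k\big(\min_{j\in T_i}\xi_j-a\big).$$
The $Y_i$ are independent. A density bounded by $1$ gives $\mathbb P(Y_i>t)\ge\big((1-t/k)^+\big)^k$ for $t\ge0$. So the $Y_i$ stochastically dominate independent variables that converge in law to standard exponential variables as $k\to\infty$. This proves the inequality in (a). For the exponential and uniform laws, Theorem 1 gives the reverse inequality.

The first limit in (c) follows from (6) and the law of large numbers. For the second, take $k=1$ and $K=n-m-1$. The minimum over $U$ is distributed as $E/K$, where $E$ is standard exponential and independent of the other entries. Hence
$$\Phi_\nu\big(m,n,(1-\varepsilon)m\big)\ge\mathbb P\Big(\frac{\Gamma_m}{m}-\frac{E}{n-m-1}>1-\varepsilon\Big)\to1.\qquad\square$$

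## 5. Worst-Case Perturbation

We now return to the exact setting of Ge et al. (2025), in which every perturbation in a ball must be safe.

**Theorem 3.** *Let $\bar x$ be central, and suppose that*
$$\big\|P_{X^{-1}L}(Xp)\big\|<\frac{\|g\|}{\sqrt{n(n-1)}}. \tag{12}$$
*Then (2) has an optimal solution, and every optimal solution satisfies $c^\top\hat x<c^\top\bar x$. For each $n\ge3$, any smaller denominator admits an instance with $c^\top\hat x>c^\top\bar x$, even if the left side of (12) is replaced by $\|Xp\|$.*

Condition (3) implies (12), so this contains the original theorem. The number $\sqrt{n(n-1)}$ is Sonnevend's (1986) outer radius at an analytic center. As in the proof of Ge et al., we rule out a minimizer on the level set of $\bar x$. Where they use an inner ellipsoid, we use the dual slack of that minimizer.

*Proof.* Rescale the variables by $X^{-1}$, divide the objective by $\mu$, and change $c$ and $p$ by vectors of $L^\perp$. We may then assume that $\bar x=c=e$, $g=P_Le$, and $p\in L$.

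The set $\mathcal F_0=\{x\in\mathcal F:e^\top x\le n\}$ is compact. Suppose that a minimizer $\tilde x$ of $(e+p)^\top x$ over $\mathcal F_0$ has $e^\top\tilde x=n$. Then $d=\tilde x-e\in L$ satisfies
$$g^\top d=e^\top d=0,\qquad \|d\|^2=\|\tilde x\|^2-n\le n(n-1).$$
By LP duality there are $\beta\ge0$ and $\tilde s\ge0$ with $\tilde s^\top\tilde x=0$ and $(1+\beta)e+p-\tilde s\in L^\perp$. Put
$$u=P_L\tilde s=(1+\beta)g+p.$$
This vector is nonzero because $\|p\|<\|g\|$. We have
$$-u^\top d=-\tilde s^\top d=e^\top\tilde s\ge\|\tilde s\|\ge\|u\|.$$
In particular, $d\ne0$. Since $d$ is orthogonal to $g$, the angle $\varphi$ between $u$ and $g$ satisfies
$$\sin\varphi\ge\frac{|u^\top d|}{\|u\|\,\|d\|}\ge\frac1{\|d\|}.$$
The distance from $(1+\beta)g$ to the line through $u$ is $(1+\beta)\|g\|\sin\varphi$. Therefore
$$\|p\|=\|u-(1+\beta)g\|\ge\|g\|\sin\varphi\ge\frac{\|g\|}{\sqrt{n(n-1)}},$$
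which contradicts (12).

Every minimizer over $\mathcal F_0$ thus has $e^\top x<n$. It is then a local, and hence global, minimizer over $\mathcal F$. The optimal set of (2) is convex and misses the hyperplane $e^\top x=n$, so all of it lies strictly below that hyperplane.

For sharpness, take $a>n-1$ and let
$$v=(a,0,-1,\dots,-1),\qquad L=\operatorname{span}\{v,e_2\},\qquad \bar x=c=e.$$
The point $\bar x$ is central. The feasible points are $e+tv+t'e_2$ with $-1/a\le t\le1$ and $t'\ge-1$. Put $\alpha=e^\top v=a-n+2>1$, so that $g=e_2+\alpha v/\|v\|^2$.

Choose $p=-\alpha^2v/\|v\|^2$. Then $(e+p)^\top v=\alpha-\alpha^2<0$ and $(e+p)^\top e_2=1$. Hence $\hat x=e+v-e_2$, and $c^\top\hat x=n+\alpha-1>n$. As $a\downarrow n-1$, we have $\alpha\to1$ and $\|v\|^2\to n^2-n-1$. Thus
$$\frac{\|p\|^2}{\|g\|^2}=\frac{\alpha^4}{\|v\|^2+\alpha^2}\to\frac1{n(n-1)}.\qquad\square$$

Having few constraints does not help in the worst case. In the instance of Lemma 4, take $K=1$ and $p=-2he_j$, where $U=\{j\}$. For small $r$, condition (11) holds, while $\|p\|=2r/(n-2)\le2\|g\|/(n-2)$. The worst-case radius is therefore of order $\|g\|/n$ even when $m=1$.

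## 6. Extension to General Conic Problems

Let $\mathcal K\subset\mathbb R^n$ be a closed convex pointed cone with nonempty interior, and let $\mathcal K^*$ be its dual cone. Consider
$$\min_x\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\in\mathcal K, \tag{13}$$
where $A$ has rank $m\ge1$ and the optimal value is finite.

For $z\in\operatorname{int}\mathcal K$, we draw $p$ from the density proportional to $e^{-z^\top p/\sigma}$ on $\mathcal K^*$. On the orthant, this is the exponential perturbation of Section 3, based at $z$. There are no bases to condition on in general, but convexity can take their place.

**Theorem 4.** *Let $z\in\operatorname{int}\mathcal K$ be feasible for (13), and draw $p$ as above. Almost surely, the problem with objective $c+p$ has a unique optimal solution $\hat x$, which is an extreme point of the feasible set. For every $t>0$,*
$$\mathbb P\big(c^\top\hat x>c^\top z+\sigma t\big)\le Q_{m+1}(t).$$

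*Proof.* For $p\in\operatorname{int}\mathcal K^*$, the perturbed objective is coercive on the feasible set, so its minimum is attained. The optimal value is a finite concave function of $p$ on this open set, and so it is differentiable almost everywhere. Every minimizer is a supergradient. Hence the minimizer is almost surely unique, and therefore extreme.

Let $M=\operatorname{Im}(A^\top)+\mathbb Rc$ and $m'=\dim M\le m+1$. Define
$$V(p)=\min\{p^\top x:\ x\in(z+M^\perp)\cap\mathcal K\}.$$
Every point of this slice is feasible and has objective value $c^\top z$. Consequently,
$$c^\top\hat x\le(c+p)^\top\hat x\le c^\top z+V(p).$$
Because $z$ is a Slater point, conic duality gives
$$V(p)=z^\top p-\min_{s\in C}z^\top s,\qquad C:=(p+M)\cap\mathcal K^*.$$
The last minimum is attained, since $z\in\operatorname{int}\mathcal K$.

Now condition on $P_{M^\perp}p$. This fixes the convex set $C$. By Fubini's theorem, the conditional density of $p$ is proportional to $e^{-z^\top s/\sigma}$ on $C$, with respect to $m'$-dimensional volume. Fix a minimizer $s^\circ$ of $z^\top s$ on $C$, and write $p=s^\circ+\rho\theta$ with $\rho\ge0$ and $\theta$ a unit vector in $M$. Then $V(p)=\rho\,z^\top\theta\ge0$.

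Condition further on $\theta$. By convexity, $\rho$ ranges over an interval starting at $0$, on which its density is proportional to
$$\rho^{m'-1}e^{-\rho\,z^\top\theta/\sigma}.$$
If $z^\top\theta=0$, then $V(p)=0$. Otherwise, $V(p)/\sigma$ has the law of $\Gamma_{m'}$ conditioned to lie below a possibly infinite bound. In both cases, the conditional probability that $V(p)>\sigma t$ is at most $Q_{m'}(t)\le Q_{m+1}(t)$. Averaging completes the proof. $\square$

To obtain an extreme point that is no worse than a given interior point, we apply Theorem 4 after one damped affine-scaling step. For example, consider a semidefinite program of order $N$ with cost matrix $C$, constraints $\mathcal A(Y)=b\in\mathbb R^m$, and a feasible point $\bar Y\succ0$. Let $G\ne0$ be the projection of $\bar Y^{1/2}C\bar Y^{1/2}$ onto the subspace $\{D:\mathcal A(\bar Y^{1/2}D\bar Y^{1/2})=0\}$ of symmetric matrices. Set
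$$Z=\bar Y^{1/2}\Big(I-\frac{G}{2\|G\|_F}\Big)\bar Y^{1/2},\qquad P=\frac\sigma2\,Z^{-1/2}HH^\top Z^{-1/2},$$
where $H$ is an $N\times(N+1)$ matrix of independent standard Gaussian entries.

The matrix $Z$ is strictly feasible, and $\langle C,Z\rangle=\langle C,\bar Y\rangle-\|G\|_F/2$. By the Wishart density formula, $P$ has density proportional to $e^{-\langle Z,P\rangle/\sigma}$ on the semidefinite cone. The minimizer $\hat Y$ for the cost $C+P$ therefore satisfies
$$\mathbb P\big(\langle C,\hat Y\rangle>\langle C,\bar Y\rangle\big)\le Q_{m+1}\Big(\frac{\|G\|_F}{2\sigma}\Big),$$
whatever the order $N$. Being an extreme point, $\hat Y$ has rank $r$ with $r(r+1)/2\le m$ (Pataki 1998). We do not know whether $m+1$ in Theorem 4 can be lowered to $m$ for every cone, as it can for the orthant by (8).
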